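\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\bbR{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\bbQ{\mathbb{Q}}
\def\dd{\mathrm{d}}
\def\dx{\,\mathrm{d}x}
\def\dy{\,\mathrm{d}y}
\def\KL{\mathrm{KL}}
\def\Res{\operatorname{Res}}
\def\calB{\mathcal{B}}
\def\calD{\mathcal{D}}
\def\calP{\mathcal{P}}
\def\calW{\mathcal{W}}
\def\ip#1#2{\langle #1,#2\rangle}

\title{Lower bounds on the arity of closed-form formulas for the Kullback-Leibler divergence of univariate meromorphic mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy and the Kullback-Leibler divergence of mixtures are commonly said to have no closed form, but the usual argument does not exclude special functions.
We study these quantities as functions of the weights. The components are fixed positive univariate densities that extend meromorphically to the complex plane, possibly after a change of variable, and whose likelihood ratios have limits in the tails.
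Let $r$ be the transcendence degree of these ratios.
If $r\le1$, there is locally a formula in algebraic functions, quadratures and analytic functions of one variable.
If $r\ge2$, every formula needs an additional special function of at least $r-1$ variables, and of at least $r$ variables under an explicit nondegeneracy condition.
This holds for arbitrary analytic special functions, with algebraic functions, hypergeometric functions of fixed parameters, quadratures and implicit functions available for free.
For $k\ge3$ Weibull components of distinct shapes, and for almost all choices of $k\ge3$ Gaussian components, exactly $k-1$ variables are needed.
We also treat exponential, Rayleigh and gamma mixtures.
\end{abstract}

\section{Introduction}

Comparing two mixture models is a basic step in signal processing and statistics.
Let $m_w=\sum_{i=0}^n w_ip_i$ be a mixture of $k=n+1$ fixed densities, put $\bar p=\sum_ip_i$, and define
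\begin{equation}
F(w)=\int m_w(x)\log\frac{m_w(x)}{\bar p(x)}\dx,\qquad w\in(0,\infty)^{n+1}.
\end{equation}
This function is analytic and is unaffected by a change of the variable $x$.
On the probability simplex, the negative entropy $-H(m_w)$ and the {\em Kullback-Leibler divergence} $\KL(m_w:m')$ to any fixed mixture $m'$ differ from $F$ by linear functions of $w$, whenever they are finite.
A formula for either quantity is therefore a formula for $F$, which is also the Bregman generator of the mixture family.

Nielsen and Sun~\cite{NS} bound the divergence of exponential, Rayleigh, Gaussian and gamma mixtures, on the grounds that no closed form exists.
Their justification, adapted from~\cite{WYA}, is that for a two-component Gaussian mixture the Taylor series at weight zero diverges.
Non-analyticity is also the criterion in recent work on channel capacity~\cite{Khan}.
However, a divergent series at the boundary is compatible with a simple formula.
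For $p_0=e^{-x}$ and $p_1=xe^{-x}$ on $(0,\infty)$, an integration by parts gives
$$
\KL(p_0:(1-\eta)p_0+\eta p_1)=-\log(1-\eta)-e^zE_1(z),\qquad z=(1-\eta)/\eta,
$$
where $E_1$ is the exponential integral, and the Taylor series at $\eta=0$ diverges.
Moreover, the entropy of a mixture of two Cauchy densities is elementary~\cite{Cauchy}.
Which families have a formula, then, and could a few new special functions provide one for the others?

To make the question precise, consider the smallest class of analytic germs that contains
\begin{itemize}
\item {\em every} analytic function of at most $d$ variables, and
\item every function, of any number of variables, whose derivatives of all orders generate a field of finite transcendence degree over $\bbC$,
\end{itemize}
and that is closed under composition, differentiation, implicit functions and quadrature (recovering a function from its full gradient).
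We say that $F$ has a {\em formula of arity $d$} if its germ at some point belongs to this class.
Arity zero already allows algebraic, elementary, error, Bessel, elliptic and Lambert functions, and multivariate hypergeometric functions with fixed parameters.
Arity one allows $\Gamma$, $\zeta$ and any univariate analytic function that may ever be tabulated.

We call $p_0,\dots,p_n$ a {\em meromorphic family} if, possibly after a common change of variable, these densities are positive and analytic on $\bbR$, they extend meromorphically to $\bbC$, and each ratio $p_i/p_j$ has a limit in $[0,\infty]$ at $+\infty$ and at $-\infty$.
Gaussian, Cauchy, logistic and Gumbel components qualify directly. Exponential, Rayleigh, gamma and Weibull components qualify in the variable $\log x$.
Write $u_i=p_i/p_0$ and $u=(1,u_1,\dots,u_n)$.
The {\em rank} $r$ of the family is the transcendence degree of $\bbC(u)$ over $\bbC$, and the family is {\em independent} if $r=n$.

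For $X\sim p_0$, the vector $u(X)$ is distributed along a curve.
Near all but countably many of its points, the curve of an independent family has $u_1$ as a coordinate, and the law of $u(X)$ has an analytic density $\varrho(u_1)$.
We call an independent family {\em degenerate} if both of the following hold:
\begin{itemize}
\item[(a)] each slope $\dd u_i/\dd u_1$ is algebraic over $\bbC(u)$;
\item[(b)] each of these densities $\varrho$ solves a nonzero homogeneous linear differential equation whose coefficients are algebraic over $\bbC(u)$.
\end{itemize}

\begin{theorem}\label{thm:main}
Consider a meromorphic family of rank $r$.
\begin{enumerate}
\item If $r\le1$, then $F$ has a formula of arity $1$.
\item If $r\ge2$, then every formula for $F$ has arity at least $r-1$. If moreover some $r+1$ components form a nondegenerate independent family, then every formula has arity at least $r$.
\end{enumerate}
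\end{theorem}

\begin{corollary}\label{cor:main}
Let $k\ge3$. The least arity of a formula for $F$ is exactly $k-1$ for Weibull components with pairwise distinct shapes.
When the differences $\theta_i-\theta_0$ $(1\le i\le n)$ of the natural parameters are linearly independent over $\bbQ$, the least arity is exactly $k-1$ for univariate Gaussian components and for gamma components with a common non-integer shape. Under the same condition it is at least $k-2$ for exponential components, Rayleigh components, and gamma components with a common integer shape.
\end{corollary}

The entropy is itself an analytic function of $k-1$ weights, so no larger lower bound is possible.
In each of these families, no finite list of analytic special functions gives formulas for all $k$.

Counting derivatives to rule out superpositions is an idea of Hilbert, from his thirteenth problem~\cite{Hilbert}. Ostrowski~\cite{Ostrowski} applied it to the polylogarithm, and the invariant we use is Kolchin's differential type~\cite{Kolchin}. See~\cite{Beloshapka} for recent superposition results on solutions of constant-coefficient systems.
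The work here lies in showing that many derivatives of $F$ are algebraically independent.
We do so by monodromy, a classical obstruction to formulas~\cite{Khovanskii}.
Two steps adapt ideas from algebraic curves to transcendental ones: exchanging two intersection points near a tangent hyperplane~\cite{Harris}, and lifting equations from a hyperplane section to the curve~\cite{Laudal}.

The paper is organized as follows.
Section~\ref{sec:generic} proves the lower bound.
Section~\ref{sec:one} constructs the formula in rank one.
Section~\ref{sec:cases} treats the standard families and proves Corollary~\ref{cor:main}.
Section~\ref{sec:concl} discusses what remains open.
Appendix~\ref{sec:good} proves a path-lifting lemma.

\section{A generic lower bound on the arity}\label{sec:generic}

For an analytic germ $f$, let $\tau_N(f)$ be the transcendence degree over $\bbC$ of its derivatives of order at most $N$.
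Its {\em type} $\delta(f)$ is the least integer $d\ge0$ with $\tau_N(f)=O(N^d)$.
Both are invariant under analytic continuation.

\begin{lemma}\label{lem:count}
A function with a formula of arity $d$ has type at most $d$.
\end{lemma}
\begin{proof}
This is clear for the generators.
Polynomial relations with constant coefficients survive substitution, so the chain rule gives $\tau_N(f(g_1,\dots,g_l))\le\tau_N(f)+\sum_j\tau_N(g_j)$.
If $f(w,g(w))=0$ defines $g$ implicitly, the derivatives of $g$ are rational in those of $f$ evaluated at $(w,g(w))$, so $\tau_N(g)\le1+\tau_N(f)$.
Finally, $\tau_N(\partial_if)\le\tau_{N+1}(f)$ and $\tau_N(f)\le1+\sum_i\tau_N(\partial_if)$.
\end{proof}

Part 2 of Theorem~\ref{thm:main} thus follows from the next statement.

\begin{theorem}\label{thm:type}
For a meromorphic family of rank $r\ge2$, we have $r-1\le\delta(F)\le r$.
If some $r+1$ components form a nondegenerate independent family, then $\delta(F)=r$.
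\end{theorem}

For a multi-index $\alpha$ with $|\alpha|=N\ge2$,
\begin{equation}\label{eq:der}
\partial^\alpha F=(-1)^N(N-2)!\int\frac{p^\alpha}{m_w^{N-1}}\dx .
\end{equation}
The derivatives of orders $2,\dots,N$ are $\bbC[w]$-linear combinations of these integrals.
The monomials $p^\alpha$ span a space of dimension $h(N)$, where $h$ is the Hilbert function of a projective variety of dimension $r$.
Hence $\tau_N(F)\le h(N)+O(1)$, which is the upper bound.

A relation between the integrals~\eqref{eq:der} whose numerators involve only some of the components persists, by dominated convergence, when the other weights tend to zero.
For the lower bounds we may therefore pass to a subfamily.
{\em In the rest of this section the family is independent and $n=r\ge2$.}

\subsection{Analytic continuation in the weights}

Write the curve $c=[p_0:\dots:p_n]:\bbC\to\mathbb{P}^n$ as $[f_0:\dots:f_n]$, with entire $f_i$ having no common zero.
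A {\em root} of $w\in\bbC^{n+1}$ is a zero of $\ip wf=\sum_iw_if_i$.
Let $e_\pm$ be the limits of $(p_0,\dots,p_n)/\bar p$ at $\pm\infty$.

Call a real affine line in $\bbC^{n+1}$ {\em good} if each of its points $w$ has the following properties: $\ip w{e_\pm}\ne0$, no root of $w$ is a zero or pole of a component, and every root is simple and can be continued along the whole line.

\begin{lemma}\label{lem:good}
Almost every real line is good.
\end{lemma}

The proof is in Appendix~\ref{sec:good}.
A {\em good path} is a polygonal path whose edges lie on good lines.
We only use vertices that have no real root and through which almost every line is good. Almost every point qualifies.
Any path or loop starting at such a vertex can be uniformly approximated by good ones.
A good path $\gamma$ induces a bijection $x\mapsto\gamma x$ between the roots of its endpoints.

Let $\Omega=(p_ip_j/m_w)_{i,j}\dx$.
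A {\em contour} $\Gamma$ is the real line with finitely many small detours.
If $\ip w{e_\pm}\neq0$, then $|m_w|/\bar p$ is bounded below outside a compact real interval, locally uniformly in $w$.
So $\Phi_\Gamma=\int_\Gamma\Omega$ is holomorphic near $w$ whenever $\Gamma$ avoids the roots of $w$.
On $\calW=\{w:\operatorname{Re}w_i>0\text{ for all }i\}$, the Hessian of $F$ is $\Phi=\Phi_\bbR$.

For a simple root $x$, put $G_x=2\pi\mathrm{i}\Res_x\Omega$, a germ in $w$.
Let $\sigma(x)=1$ if $\operatorname{Im}x>0$ and $\sigma(x)=0$ otherwise.
Along a good path $\gamma$, only finitely many roots meet $\bbR$: the pairs (time, real root) form a compact set, and the branches of roots are disjoint and relatively open.
By the residue theorem, continuation along $\gamma$ acts as
\begin{equation}\label{eq:cont}
G_x\longmapsto G_{\gamma x},\qquad
\Phi_\bbR\longmapsto\Phi_\bbR+\sum_x\bigl(\sigma(x)-\sigma(\gamma x)\bigr)G_{\gamma x},
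\end{equation}
and the sum is finite.

\subsection{The curve of likelihood ratios}

The map $c$ may cover its image many times, so we pass to a quotient.
Identify two points of $\bbC$ when $c$ maps their neighborhoods onto the same germ of curve.
The normalizations of these germs make the quotient a Riemann surface $Y$, with a holomorphic surjection $\varphi:\bbC\to Y$.
The maps $c$ and $u$ descend to $Y$, where $c$ identifies only countably many pairs of distinct points.
Put $M=\ip wu$. The images in $Y$ of the roots of $w$ are called the {\em zeros} of $w$.

Since $r\ge2$, the surface $Y$ is not compact.
It receives a nonconstant map from $\bbC$, so by uniformization $Y$ is $\bbC$ or $\bbC\setminus\{0\}$. Let $y$ be its coordinate.
Complex conjugation descends to an involution of $Y$ fixing $\varphi(\bbR)$, which we may take to be $y\mapsto\bar y$ or $y\mapsto1/\bar y$.
The complement of the fixed set has two components $Y^\pm$, exchanged by the involution.
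Let $\Lambda$ be the closure of $\varphi(\bbR)$, and let $U^\pm$ be the component of $Y\setminus\Lambda$ containing $Y^\pm$.
Then $Y\setminus\Lambda=U^+\cup U^-$, and possibly $U^+=U^-$.

Almost every $w\in\calW$ has infinitely many zeros in each of $U^+$ and $U^-$.
Indeed, the $u_i$ are not all rational in $y$, so by Picard's theorem some positive real $w$ has infinitely many zeros.
No point of $\calW$ has a zero on $\Lambda$, so by symmetry infinitely many of these zeros lie in each $U^\pm$.
The number of zeros in $U^\pm$ is constant along good segments of $\calW$, hence almost everywhere constant.
By Hurwitz's theorem it exceeds any given integer near that real $w$, so it is infinite.

Fix a vertex $w^0\in\calW$ with this property, whose distinct zeros have distinct images under $c$.
Discarding countably many proper local analytic subsets, we also require:
\begin{itemize}
\item[($*$)] if an integer polynomial in the residues $\Res_x(p^\alpha m_w^{1-|\alpha|}\dx)$ at finitely many roots vanishes at $w^0$, then it vanishes near $w^0$.
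\end{itemize}
Choose disjoint infinite sets $A^\pm\subset U^\pm$ of zeros of $w^0$.

Next choose $y_0\in\varphi(\bbR)$ that is not a critical value of $\varphi$, at which $c$ is an immersion without inflection or self-intersection, and whose tangent line misses $[e_\pm]$.
Since the curve is not a line, only countably many points are excluded.
If condition (b) fails, we choose $y_0$ on an arc where it fails.
There is a $w^*$ with $\ip{w^*}{e_\pm}\ne0$ and a zero of order exactly two at $y_0$.

The point $y_0$ has finitely many real preimages, because $c(y_0)\ne[e_\pm]$.
Let $\psi_1,\dots,\psi_q$ be the corresponding local inverses of $\varphi$, defined on the closure of a small symmetric disc $D$ around $y_0$.
We take $D$ so small that $\bar D$ contains no other zero of $w^*$, that $c$ is injective on it, and that the sets $\psi_j(\bar D)$ contain all real points of $\varphi^{-1}(\bar D)$ and no zero or pole of a component.
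Let $\varepsilon_j=\pm1$ according as $\psi_j$ maps $D\cap Y^+$ to the upper or lower half-plane, and put
$$
\rho(y)\dy=\sum_j\varepsilon_j\,\psi_j^*(p_0\dx).
$$
On the suitably oriented arc $D\cap\Lambda$, this form is the law of $\varphi(X)$.
In particular $\rho\not\equiv0$, and $\rho\dy=\pm\varrho\,\dd u_1$.

For $w$ in a small ball $\calB$ around $w^*$, the function $M$ has two zeros in $D$, none on $\partial D$, and a nondegenerate critical point $y_c(w)$ near $y_0$.
The two zeros coincide on
$$
\calD=\{w\in\calB:\ \ip w{u(y_c(w))}=0\}.
$$
This is a smooth hypersurface with normal $u(y_c(w))$, and a small loop around it exchanges the two zeros.
The function $y_c$ is nowhere locally constant on $\calD$, since a double zero at a given point imposes two linear conditions on $w$.
Hence no open piece of $\calD$ lies in a hyperplane.

\subsection{Exchanging two zeros}

The motion of two zeros can be prescribed.
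Indeed, the triples $(y,\hat y,w)$ in which $y,\hat y$ are zeros of $w$ and $c(y)\ne c(\hat y)$ form a vector bundle of rank $n-1\ge1$ over the complement of a proper analytic subset of $Y^2$.
The triples in which $y$ or $\hat y$ is not simple form a proper analytic subset of this bundle.
After perturbing, lifting and approximating, we can thus make two zeros of $w^0$ follow two given paths, to any accuracy, along a good path.
We can also make it end arbitrarily near a given point of the final fiber.

For each $y\in A^\pm$, fix a good path from $w^0$ that carries $y$ within $U^\pm$ into $D\cap Y^\pm$, and let $\pi_y$ be the trajectory of $y$.
All roots continue along this path, so the $\psi_j$ and $\rho$ continue backwards along $\pi_y$.
Let $\rho_y$ be the resulting germ of $\rho$ at $y$, and put
$$
E_y=2\pi\mathrm{i}\Res_y\frac{(u_iu_j)_{i,j}\,\rho_y\dy}{M}.
$$
This is a signed sum of $q$ germs $G_x$ with $\varphi(x)=y$.
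For a zero in $D$ of a point of $\calB$, we use the same notation with $\rho$ in place of $\rho_y$.

\begin{lemma}\label{lem:swap}
Let $y\in A^+$ and $\hat y\in A^-$, and let $S$ be a finite set of roots of $w^0$ lying above neither of them.
There is a loop at $w^0$ that fixes every root in $S$ and continues $\Phi$ to $\Phi+E_{\hat y}-E_y$.
\end{lemma}

\begin{proof}
{\em Step 1: reaching $\calB$.}
Let $\Gamma$ be the contour that follows the arcs $\psi_j(\partial D\cap Y^+)$ and makes small detours around the other real roots of $w^*$.
After shrinking $\calB$, the function $\Phi_\Gamma$ is holomorphic on $\calB$.
Some points of $\calB$ have one zero in $D\cap Y^+$ and one in $D\cap Y^-$, as is seen by varying $w_0$.
Take a good path $\gamma$ from $w^0$ to such a point, along which $y$ and $\hat y$ closely follow $\pi_y$ and $\pi_{\hat y}$ and then stay in $D\cap Y^+$ and $D\cap Y^-$.
Call their final positions $y_+$ and $y_-$.

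No root above these two zeros meets $\bbR$ along $\gamma$.
By~\eqref{eq:cont} and the residue theorem, $\Phi$ continues to
\begin{equation}\label{eq:arrive}
\Phi_\Gamma+E_{y_+}+\sum_{x\in S_1}n_xG_x ,
\end{equation}
with integers $n_x$ and a finite set $S_1$ of roots outside $\varphi^{-1}(D)$.
Enlarge $S_1$ to contain $\gamma S$.
It suffices to find a loop in $\calB$ that exchanges $y_\pm$ and fixes $S_1$ pointwise.
Such a loop adds $E_{y_-}-E_{y_+}$ to~\eqref{eq:arrive}, and returning along $\gamma$ gives the claim.

{\em Step 2: keeping $S_1$ bounded near $\calD$.}
Let $\calB_1\subset\calB$ be a ball centered on $\calD$ and containing the current point.
Every hyperplane passing close enough to the center meets $\calD\cap\calB_1$.
This follows from compactness and Hurwitz's theorem, since no open piece of $\calD$ lies in a hyperplane.

Move that close to the center along a good path in $\calB_1$, and let $x$ be the present position of one root of $S_1$.
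The hyperplane $\Pi=\{w:\ip w{f(x)}=0\}$ contains the current point, and therefore also a point $w^\sharp\in\calD\cap\calB_1$.
Choose a disc around $x$ and a ball $\calB_2\subset\calB_1$ centered at $w^\sharp$, such that no point of $\calB_2$ has a root on the boundary of the disc.
Along $\Pi$ the root $x$ does not move, and it is simple outside a proper linear subspace.
So a good path close to $\Pi\cap\calB_1$ enters $\calB_2$ with this root inside the disc.
It remains there as long as $w$ stays in $\calB_2$.

Repeating this for each root of $S_1$, we reach a ball centered on $\calD$ over which all these roots remain bounded.
They also remain outside $\varphi^{-1}(D)$, because no zero crosses $\partial D$.

{\em Step 3: the loop.}
Almost no $w\in\calD$ has a multiple root outside $\varphi^{-1}(D)$.
Otherwise, Sard's theorem, applied to the strata of the analytic set of such pairs, gives a holomorphic multiple root $x(w)$ on an open piece of $\calD$.
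Differentiating $\ip w{f(x(w))}=0$ shows that $f(x(w))$ is normal to $\calD$.
Thus $c(x(w))=c(y_c(w))$.
As $y_c$ is nonconstant, the two germs of curve agree, so $\varphi(x(w))=y_c(w)\in D$, a contradiction.

Choose a point of $\calD$ in the last ball with no such multiple root.
In a small neighborhood of it, the bounded roots of $S_1$ are single-valued.
Go there, turn once around $\calD$ within that neighborhood, and retrace the path.
\end{proof}

\subsection{Zariski density of the zeros}

Fix $N\ge2$, and let $\calP_N$ be the space of polynomials of degree at most $N$ in $u_1,\dots,u_n$ over $\bbC(w)$.
Let $K_N$ be the subspace of those $Q$ for which
\begin{equation}\label{eq:res}
\Res\frac{Q\,\rho\dy}{M^{N-1}}=0
\end{equation}
at the simple zeros in $D$, identically in $w$. Put $\nu_N=\dim\calP_N/K_N$.
For $y\in A^\pm$, define the vector of germs at $w^0$
$$
g_y=\left(\Res_y\frac{u^\alpha\rho_y\dy}{M^{N-1}}\right)_{|\alpha|=N}.
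$$

\begin{lemma}\label{lem:dense}
For every infinite set $A\subset A^+$, the vectors $g_y(w^0)$, $y\in A$, span a space of dimension at least $\nu_N$.
\end{lemma}

\begin{proof}
Let $z$ list the functions $u_1,\dots,u_n,\rho$ and their derivatives up to order $N$.
Let $T$ be the Zariski closure of $z(D)$, an irreducible variety of dimension $t$.
Each analytic continuation of $z$ has the same Zariski closure.
Let $L$ be the field of meromorphic germs in $w$ at $w^0$.
Evaluating the continuation along $\pi_y$ at the moving zero $y(w)$ gives a point $z_y\in T(L)$.
It lies on the generic hyperplane section $T_w=\{z\in T:\ip wu=0\}$.

After passing to an infinite subset of $A$, the Zariski closure $Z$ of these points over $L$ is irreducible.
Their $u$-coordinates are distinct, so one of these coordinates, say $u_1$, is transcendental over $L$ in $L(Z)$.
Complete it to a transcendence basis $\zeta=(\zeta_1=u_1,\zeta_2,\dots,\zeta_s)$ made of coordinates.
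The coordinates generate over $\bbC$ a copy of $\bbC(T)$ inside $L(Z)$.
We claim that $s\ge t-1$.

Some $u_j$ with $j\ge2$ is transcendental over $\bbC(\zeta)$.
Otherwise $\bbC(u)$ would be algebraically independent from $L$ over $\bbC$, hence linearly disjoint from it, contradicting $\ip wu=0$.
Suppose that $t\ge s+2$, and choose a coordinate $\eta$ such that $\zeta,u_j,\eta$ are algebraically independent over $\bbC$.
Let $P\in L[\zeta,\eta]$ be the irreducible polynomial vanishing on $Z$.

Each moving zero satisfies $\partial y/\partial w_1=u_1(y)\,\partial y/\partial w_0$.
Differentiating $P(z_y)=0$ therefore shows that $\xi P$ vanishes on $Z$, where
$$
\xi=\partial_{w_1}-\zeta_1\partial_{w_0}
$$
acts with $\zeta$ and $\eta$ held fixed.
Hence $\xi P=\lambda P$ for some $\lambda\in L[\zeta,\eta]$.
Choose $y\in A$ with $\partial_\eta P(z_y)\ne0$.
Then choose $w^1$ near $w^0$ at which this germ is nonzero and the coefficients of $P$ and $\lambda$ are holomorphic, and such that
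\begin{equation}\label{eq:indep}
\textstyle\sum_{i\ge2}w^1_iu_i,\ \zeta,\ \eta\quad\text{are algebraically independent over }\bbC .
\end{equation}
The last requirement excludes only a proper linear subspace.

Near $(w^1,z_y(w^1))$, solve $P=0$ as $\eta=\Psi(w,\zeta)$. Then $\xi\Psi=0$.
With $w_i=w_i^1$ frozen for $i\ge2$, this gives $\Psi=\Theta(w_0+w_1\zeta_1,\zeta)$ for a holomorphic function $\Theta(a,\zeta)$.
By construction, $\Theta$ is algebraic along every line in each nearby hyperplane $a=w_0+w_1\zeta_1$.
Taking two nearby values $b\ne\tilde b$ of $w_1$, we see that it is separately algebraic in the coordinates $a-b\zeta_1$, $a-\tilde b\zeta_1$, $\zeta_2,\dots,\zeta_s$.
A holomorphic function that is algebraic in each variable separately is algebraic~\cite[Ch.~IX]{BM}.
So $R(a,\zeta,\Theta)=0$ for a nonzero complex polynomial $R$.

Now let $w_0$ vary. The zero $y(w)$ sweeps an open piece of the curve, on which $\Theta=\eta$ and $a=-\sum_{i\ge2}w_i^1u_i$.
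This contradicts~\eqref{eq:indep} and proves the claim.

By Bertini's theorem, the preimage of a generic hyperplane under a morphism from an irreducible complex variety, with image of dimension at least two, is geometrically irreducible~\cite[Th.~6.3]{Jouanolou}.
Since $\dim T_w=t-1$, we conclude that $Z=T_w$ over $L$.
The entries of $g_y$ are fixed rational functions of $w$ and $z_y$, and $T_w$ is defined over $\bbC(w)$.
So the $L$-linear relations between these entries that hold for all $y\in A$ are spanned by relations over $\bbC(w)$ that hold on $T_w$.
The latter belong to $K_N$.
Thus the $g_y$ have rank at least $\nu_N$ over $L$. Condition ($*$), applied to a minor, gives the same bound at $w^0$.
\end{proof}

\subsection{Counting the residues}

\begin{lemma}\label{lem:res}
We have $\nu_N\ge CN^{n-1}$ for a constant $C>0$. If the family is nondegenerate, then $\nu_N=\binom{N+n}{n}-n-1$.
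\end{lemma}

\begin{proof}
Clearly $M^{N-1}\calP_1\subset K_N$.
Suppose that $K_N$ contains some other element $M^aQ$, with $M\nmid Q$ and $j=N-1-a\ge1$.
Clear denominators, so that $Q\in\bbC[w,u]$.
Put $v=(w_1,\dots,w_n)$ and $\ell=\sum_{i\ge1}w_iu_i$.
Substituting $w_0=M-\ell$ gives $Q=\sum_iM^iQ_i(v,u)$ with $Q_0\ne0$.
Let primes denote $\dd/\dd y$. In the local coordinate $\ell$, equation~\eqref{eq:res} reads
\begin{equation}\label{eq:ode}
\sum_{i=0}^{j-1}\frac1{(j-1-i)!}\left(\frac1{\ell'}\frac{\dd}{\dd y}\right)^{j-1-i}\frac{Q_i\,\rho}{\ell'}=0,
\end{equation}
identically in $v$ and $y$.

View this as an identity in $\mathbb{F}(v)$, where $\mathbb{F}$ is the field of meromorphic functions on $D$.
The only term with $(\ell')^{2j-1}$ in its denominator is a nonzero multiple of $Q_0\rho(\ell'')^{j-1}/(\ell')^{2j-1}$, and all the others have lower powers.
The linear forms $\ell'$ and $\ell''$ in $v$ are not proportional, since the curve is not a line.
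Therefore $\ell'$ divides $Q_0$ in $\mathbb{F}[v]$.

A linear factor of a nonzero polynomial over $\bbC(u)$ is, up to scaling, defined over the algebraic closure of $\bbC(u)$. This proves (a).
That algebraic closure is then stable under $\dd/\dd u_1$.
For a numerical $v\neq0$ with $Q_0(v,u)\ne0$, equation~\eqref{eq:ode} is thus a nonzero linear differential equation for $\varrho=\pm\rho/u_1'$ with algebraic coefficients.
By the choice of $y_0$, condition (b) holds.
In the nondegenerate case we therefore have $K_N=M^{N-1}\calP_1$, as claimed.

In the degenerate case, (a) provides an irreducible $\Delta\in\bbC[v,u]$ divisible by $\ell'$.
Every $Q_0$ as above has a factor in common with $\Delta$, and so is a multiple of it.
Hence $Q$ belongs to the ideal $I=(M,\Delta)$ of $\bbC(w)[u]$.

This ideal is proper.
Otherwise a nonzero polynomial in $w$ would vanish on $\calD$, where $M=\ell'=0$ at $y_c(w)$.
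An open piece of $\calD$ would then lie in an irreducible algebraic hypersurface.
Its Gauss map is $w\mapsto c(y_c(w))$ there and has rank one.
The image of this map would be an algebraic curve containing an arc of $c$, contradicting $r\ge2$.

So $I$ defines a variety of dimension at least $n-2$. Filtering $\calP_N$ by powers of $M$ gives
$$
\nu_N\ \ge\ \sum_{a=0}^{N-2}\dim\frac{\calP_{N-a}}{I\cap\calP_{N-a}}\ \ge\ \sum_{a=0}^{N-2}\binom{N-a+n-2}{n-2}\ \ge\ CN^{n-1}.
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:type}]
It remains to show that $\tau_N(F)\ge\nu_N-1$.
For a finite set $S$ of zeros, let $V_S$ be the span of the vectors $g_{\hat y}(w^0)-g_y(w^0)$ with $y\in A^+\setminus S$ and $\hat y\in A^-\setminus S$.
These spaces decrease as $S$ grows, so they stabilize at some $V$.
Since $V_S$ contains the differences of the $g_y(w^0)$ over $A^+\setminus S$, Lemma~\ref{lem:dense} gives $\dim V\ge\nu_N-1$.
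Choose $\dim V$ indices $\alpha$ on which $V$ projects isomorphically, and keep only these coordinates.

Let $J$ be the vector of the corresponding integrals $\frac1{2\pi\mathrm{i}}\int p^\alpha m_w^{1-N}\dx$.
Suppose that $P(J)=0$ identically, for a complex polynomial $P$ of degree $e\ge1$.
Take $e$ disjoint pairs $(y,\hat y)$, with difference vectors $v_1,\dots,v_e$.
By Lemma~\ref{lem:swap}, each pair has a loop that adds $E_{\hat y}-E_y$ to $\Phi$ and fixes the germs $E$ of all the other pairs.
Composing these loops and differentiating $N-2$ times, we obtain
$$
P\Bigl(J(w^0)+\sum_{i\in B}v_i\Bigr)=0\qquad\text{for every }B\subset\{1,\dots,e\}.
$$
The alternating sum over $B$ gives $\tilde P(v_1,\dots,v_e)=0$, where $\tilde P$ is the symmetric multilinear form of the leading part of $P$.
By the definition of $V$, we can successively choose $e$ bases of $V$ from pairwise disjoint pairs.
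Thus $\tilde P=0$, a contradiction.
The chosen derivatives are therefore algebraically independent, and Lemma~\ref{lem:res} completes the proof.
\end{proof}

\section{A formula of arity one for families of rank one}\label{sec:one}

We now prove part 1 of Theorem~\ref{thm:main}.
If $r=0$, the components coincide and $F$ is elementary.
Let $r=1$ and put $v_i=p_i/\bar p\in[0,1]$.
The ring $\bbC[v_0,\dots,v_n]$ is a domain of dimension one.
By Noether normalization it is a finite module over $\bbC[t]$ for some linear form $t$ in the $v_i$. Being torsion-free, it has a basis $b_1,\dots,b_q$.

Multiplication by $\ip wv$ has a polynomial determinant $\Delta(w,t)$, which equals $1$ at $w=(1,\dots,1)$.
Cramer's rule gives polynomials $P_{ijl}$ with
$$
\partial_i\partial_jF=\int\frac{v_iv_j}{\ip wv}\,\bar p\dx=\sum_{l=1}^q\int\frac{P_{ijl}(w,t(x))}{\Delta(w,t(x))}\,b_l(x)\,\bar p(x)\dx .
$$
For $w$ near $(1,\dots,1)$, the roots of $\Delta(w,\cdot)$ lie outside a disc containing the bounded range of $t$.
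On a dense open subset they are algebraic functions of $w$ with constant multiplicities.
Partial fractions then express the Hessian through algebraic functions, constants, and the values at these roots of the univariate analytic functions
$$
C_l(s)=\int\frac{b_l(x)\,\bar p(x)}{t(x)-s}\dx
$$
and their derivatives. Two quadratures recover $F$, which proves the claim.

This covers any number of Cauchy components, logistic components of a common scale, and Gaussian components with a common variance and equally spaced means.

\section{Case studies}\label{sec:cases}

With $s=\sum_iw_i$ we have $F(w)=sF(w/s)+s\log s$, so a formula of arity $n=k-1$ always exists.
The lower bounds of Corollary~\ref{cor:main} follow from the computations below.

We first record a test for (b).
Suppose that an independent family has $u_i=C_ie^{\lambda_is}$ for a real statistic $s$, whose density under $p_0$ is $g$.
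If (b) holds, the derivatives of $g$ span a finite-dimensional space over $\bbC(u)$. Hence
\begin{equation}\label{eq:test}
\sum_\mu e^{\mu s}L_\mu g=0
\end{equation}
for finitely many distinct real $\mu$ and nonzero differential operators $L_\mu$ with constant coefficients.
This is impossible in two cases.
\begin{itemize}
\item If $g$ is Gaussian, each $L_\mu g/g$ is a nonzero polynomial.
\item If $g\propto s^{\kappa-1}e^{-as}\cosh(b\sqrt s)$ with $\kappa\notin\mathbb{Z}$, then $g$ is not entire, so $L_\mu g\ne0$. Direct differentiation then shows that $e^{as}|L_\mu g|=e^{o(s)}$ as $s\to+\infty$.
\end{itemize}
In both cases the term with the largest $\mu$ dominates~\eqref{eq:test} at $+\infty$.

\subsection{The case of exponential, Rayleigh and gamma mixtures}

Let $p_i=x^{\kappa-1}q_i$ on $(0,\infty)$, with $q_i\propto e^{-\lambda_ix}$.
Exponential mixtures have $\kappa=1$, and Rayleigh mixtures reduce to them in the variable $x^2$.
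The rank $r$ is the dimension over $\bbQ$ of the span of the $\lambda_i-\lambda_0$.
If $\kappa\notin\mathbb{Z}$ and $r\ge2$, the test gives $\delta(F)=r$.

If $\kappa$ is an integer and $r\geq1$, then $\delta(F)=r-1$, so both values in Theorem~\ref{thm:type} occur.
To see the upper bound, put $\mu=\ip wq$ and let $Q$ be a form of degree $N-\kappa$ in the $q_i$ over $\bbC(w)$.
The function $f=Q/\mu^{N-\kappa-1}$ decays exponentially together with its derivatives, and $f^{(\kappa)}=\tilde Q/\mu^{N-1}$ for a form $\tilde Q$ of degree $N$.
The linear map $Q\mapsto\tilde Q$ is injective on functions, because a decaying polynomial is zero. Moreover,
$$
\int_0^\infty x^{\kappa-1}\frac{\tilde Q}{\mu^{N-1}}\dx=(-1)^\kappa(\kappa-1)!\,f(0)\in\bbC(w).
$$
By~\eqref{eq:der}, $\tau_N(F)\le h(N)-h(N-\kappa)+O(1)=O(N^{r-1})$.

\subsection{The case of Gaussian mixtures}

Here $u_i=e^{q_i}$, with real polynomials $q_i$ of degree at most two.
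If the $q_i$ are linearly independent over $\bbQ$ modulo constants, then the ratio of two distinct monomials in the $u_i$ grows or decays at least exponentially at $+\infty$.
The $u_i$ are then algebraically independent over $\bbC(x)$.
So $r$ is the dimension over $\bbQ$ of the span of the $\theta_i-\theta_0$, where $\theta_i=(\mu_i/\sigma_i^2,-1/(2\sigma_i^2))$.

Consider an independent subfamily satisfying (a).
Each $q_i'/q_1'\in\bbC(x)$ is algebraic over $\bbC(u)$, and hence constant.
All the $q_i$ are therefore affine functions of $s=x$, or of a single square $s=(x-x_0)^2$.
The density of $s$ falls under one of the two cases of the test, with $\kappa=1/2$ in the second.
Thus $\delta(F)=r$ whenever $r\ge2$.
For example, with unit variances, the means $0,1,2$ admit a formula of arity one, while the means $0,1,\sqrt2$ do not.

\subsection{The case of Weibull mixtures}

In the logarithmic variable, $p_i\propto\exp(a_ix-b_ie^{a_ix})$ with $a_i,b_i>0$.
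Let the shapes $a_i$ be distinct, let $n\ge2$, and write $u_i=e^{q_i}$.
The ratio of two distinct monomials in the $u_i$ grows or decays doubly exponentially at $+\infty$.
So the $u_i$ are algebraically independent over $\mathbb{E}=\bbC(e^{a_0x},\dots,e^{a_nx})$, and $r=n$.
The quotient $q_2'/q_1'$ is a nonconstant element of $\mathbb{E}$, and is therefore transcendental over $\bbC(u)$.
Condition (a) fails, and $\delta(F)=k-1$.
No irrationality of the parameters is needed here.

\section{Concluding remarks and perspectives}\label{sec:concl}

For meromorphic families, the algebraic relations between the likelihood ratios determine the differential type of the entropy to within one unit.
This gives an obstruction to closed forms that survives the addition of any analytic special functions of small arity.
It also applies to formulas in the weights and the component parameters jointly, since freezing the parameters does not increase the arity.
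Some regularity of the special functions is essential, because by the Kolmogorov--Arnold theorem continuous univariate functions and addition represent every continuous function on a cube.
The results concern exact formulas only, and place no limit on bounds such as those of~\cite{NS}.

Several questions remain open.
In rank one, we have not decided when arity zero suffices.
When $r\ge2$ and $\delta(F)<k-1$, we do not know whether the least arity equals $\delta(F)$. For generic exponential mixtures it is $k-2$ or $k-1$.
Finally, our proof does not cover components whose branch points persist under every change of variable, or general multivariate components.

\appendix
\section{Almost every line is good}\label{sec:good}

We prove Lemma~\ref{lem:good}.
The conditions on $e_\pm$ and on the zeros and poles of the components exclude countably many complex hyperplanes, which almost every real line avoids.

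For the remaining condition we use Gross's star theorem~\cite[Ch.~XI]{Nevanlinna}: if $g$ is meromorphic on $\bbC$ and has a simple zero at $x$, then its local inverse at $x$ continues analytically along almost every ray from $0$.

By Sard's theorem, almost every $w$ has only simple roots. For almost every $v\in\bbC^{n+1}$, none of them is a root of $v$.
The roots of $w+tv$ are then the solutions of $g(x)=t$, where $g=-\ip wf/\ip vf$.
There are countably many roots, and Lebesgue measure is invariant under $v\mapsto e^{\mathrm{i}\theta}v$.
So almost every pair $(w,v)$ has the following property:
\begin{itemize}
\item[(G)] every root of $w$ continues as a simple root along the whole line $w+\bbR v$.
\end{itemize}
The exceptional set is measurable, because continuation over a compact segment is an open condition on the triple $(w,v,\text{root})$.

By Fubini's theorem, for almost every $(w,v)$ the pair $(w+sv,v)$ has property (G) for almost every real $s$.
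Let $x$ be a root of $w+s_0v$, for an arbitrary real $s_0$.
Choose a disc around $x$ whose closure contains no other root of this point.
By Rouch\'e's theorem, for $s$ near $s_0$ the point $w+sv$ has a root in the disc and none on its boundary.
Take such an $s$ with property (G).
The branch through that root is simple along the whole line and stays in the disc up to time $s_0$, so it passes through $x$.
The line is therefore good.

\end{document}
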